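# Exact Rank Restrictions in Computational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that identifies a function in the limit may be required to converge to the $k$-th smallest program for it. Kinber showed that the resulting hierarchy is strict at every level in one acceptable programming system and collapses in another. Jain and Sharma allowed the rank $k$ to depend recursively on the minimal program, and asked how these criteria compare with nearly minimal identification.

We answer their question for both functions and languages. In every acceptable system, one recursive size bound subsumes all the exact rank criteria, and their union is strictly weaker than nearly minimal identification. We then show that Kinber's hierarchy cannot collapse in a Kolmogorov numbering: multiplying the rank by a constant, which depends only on the numbering, always loses learning power. For function inference this is best possible. A recursive set is the set of strict levels of the hierarchy in some Kolmogorov numbering if and only if it is infinite and the ratios of its consecutive elements are bounded.

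## 1 Introduction

Picture a learner that reads the values of an unknown function and, after each value, proposes a program. In Gold's model [7], it succeeds if its proposals settle on a correct program. Every computable function has infinitely many programs, and we may arrange them by size. The position of a program in this arrangement is its *rank*. This paper concerns learners whose final program must have a prescribed rank. The same requirement can be placed on a learner that seeks a grammar from positive examples.

### 1.1 Rank and Size

Freivalds [4] introduced minimal identification, where the prescribed rank is 1. He also introduced nearly minimal identification, **Mex**, where the final program need only be bounded by a recursive function of the minimal one; see also Chen [3]. Kinber [12] considered each constant rank $k$. Raising $k$ never increases learning power. Kinber constructed one acceptable programming system in which every increase loses power, and another in which none does.

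Jain and Sharma [10] prescribed the rank $h(m)$, where $h$ is recursive and $m$ is the minimal program. They extended both of Kinber's constructions to any r.e. sequence of such functions, and to language learning. At the end of their Section 6 they asked how, in a given acceptable system, the union of these criteria is related to **Mex**, and likewise for languages.

Their constructions insert long blocks of auxiliary programs between the programs of a standard system. In their conclusion they point to *Kolmogorov numberings*, into which every system translates with only linear growth of indices. This suggests a second question: how much of the freedom in these constructions survives in such numberings?

### 1.2 Results

We prove the following.

1. For every acceptable system there is one recursive size bound that subsumes all the exact rank criteria. Their union is properly contained in **Mex**, and the same holds for languages (Theorem 8). This answers the question of [10].
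2. The union can nevertheless be much stronger than minimal identification. For functions, it can contain infinite classes in a system where only finite classes are minimally identifiable (Theorem 12).
3. Every Kolmogorov numbering has a constant $c$ such that rank $ck$ is strictly weaker than rank $k$ for all $k$, for both functions and languages (Theorem 13). For functions, the prescribed ranks are bounded on every identifiable class (Theorem 15).
4. For function inference, every recursive set of positive integers is the set of strict levels in some acceptable system. The system can be a Kolmogorov numbering exactly when the set is infinite and has bounded ratios between consecutive elements (Theorem 17).

Thus Kinber's two examples are the extreme cases of a general construction. In a Kolmogorov numbering, the function hierarchy can be strict precisely at the primes, or precisely at the powers of two. It cannot be strict precisely at the factorials.

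### 1.3 Related Work

Kolmogorov numberings are the optimal Gödel numberings of Schnorr [14]. Freivalds [5] showed that each has an infinite minimally identifiable class, and Jain [9] found one class that works in all of them. Freivalds and Jain [6] separated several criteria of minimal identification in every such numbering. Ambainis, Case, Jain and Suraj [1] studied size bounds more liberal than recursive ones. We know of no later work on the question of [10], or on the rank hierarchy in Kolmogorov numberings. Our account of [12] follows [10].

Several of our tools are adapted from earlier work, and we indicate this where they occur. The main new steps are a diagonal argument against learners that know an exact rank (Lemma 7) and a construction that makes the next correct program predictable at prescribed ranks (Lemma 19).

Sections 2 and 3 fix notation and definitions. Section 4 treats arbitrary acceptable systems, Section 5 gives the limitations in Kolmogorov numberings, and Section 6 gives the matching construction.

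## 2 Notation

We follow Rogers [13] for recursion theory. We write $N=\{0,1,\ldots\}$ and $N^+=N-\{0\}$. Intervals consist of integers, $\subset$ is proper inclusion, and $\langle\cdot\rangle$ is a recursive coding of tuples. The set of recursive functions from $N$ to $N^+$ is $\mathcal R^+$.

A *numbering* is a uniformly partial recursive sequence of functions. A numbering $\psi$ is *acceptable* if every numbering $\theta$ has a recursive translation $t$ with $\psi_{t(i)}=\theta_i$. It is a *Kolmogorov numbering* if $t$ can always be chosen *linearly bounded*, that is, with $t(i)\le c(i+1)$ for some $c$. We fix a Kolmogorov numbering $\varphi$.

When $\psi$ is understood, $W_i$ is the domain of $\psi_i$, and $W_i^\tau$ is the set of $x<\tau$ on which $\psi_i$ halts within $\tau$ steps. A *text* for a language $L\subseteq N$ is an infinite listing of its elements, with repetitions and pauses allowed. We let $T^i$ be a text for $W_i$ generated effectively from $i$. The first $\tau$ terms of a function $f$ or a text $T$ are $f[\tau]$ and $T[\tau]$. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$.

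## 3 Preliminaries

### 3.1 Learning Criteria

A *target* is a recursive function or an r.e. language. A program $i$ is *correct* for a function $f$ if $\psi_i=f$, and for a language $L$ if $W_i=L$. The least correct program for a target $X$ is $\min_\psi(X)$. The *rank* of a correct program $j$ is the number of correct programs that are at most $j$.

A learning machine is a total recursive map from finite data sequences to programs. It *converges to $j$ on $f$* if $\mathbf M(f[\tau])=j$ for all large $\tau$, and similarly on a text. We use a standard effective list $\mathbf M_0,\mathbf M_1,\ldots$ of total machines such that, for each machine $\mathbf M$, some $\mathbf M_e$ has the same limit wherever $\mathbf M$ converges.

**Definition 1** [12, 10]. Let $h\in\mathcal R^+$. A class of recursive functions is in $h\text{-}\mathbf{Min}_\psi$ if some machine converges, on each member $f$, to the correct program of rank $h(\min_\psi(f))$. The language criterion $h\text{-}\mathbf{TxtMin}_\psi$ makes the corresponding demand on every text for every member. For constant $h=k$ we write $k\text{-}\mathbf{Min}_\psi$ and $k\text{-}\mathbf{TxtMin}_\psi$, omitting the prefix when $k=1$.

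**Definition 2** (see [4, 3, 10]). For recursive $g$, the criteria $g\text{-}\mathbf{Mex}_\psi$ and $g\text{-}\mathbf{TxtMex}_\psi$ instead demand convergence to a correct program that is at most $g(\min_\psi(X))$. Their unions over $g$ are $\mathbf{Mex}$ and $\mathbf{TxtMex}$. These unions do not depend on the acceptable system $\psi$.

Every finite class of recursive functions is in every $h\text{-}\mathbf{Min}_\psi$.

**Definition 3.** The set of *strict levels* of $\psi$ is
$$\mathrm{Sep}(\psi)=\{k\in N^+\mid (k+1)\text{-}\mathbf{Min}_\psi\ne k\text{-}\mathbf{Min}_\psi\}.$$
A set $J\subseteq N^+$ has *bounded ratios* if, for some $D\in N^+$, it meets $[y,Dy]$ for every $y\in N^+$. Equivalently, $J$ is infinite and the ratios of its consecutive elements are bounded.

### 3.2 Basic Tools

Given a function $f$, let the *progress* $\ell(i,\tau)$ of program $i$ be the greatest $x\le\tau$ such that, for every $y<x$, the program outputs $f(y)$ on input $y$ within $\tau$ steps. This is non-decreasing in $\tau$. Given a text $T$, let it instead be the greatest $x\le\tau$ such that
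$$W_i^x\subseteq\mathrm{content}(T[\tau])\quad\text{and}\quad\mathrm{content}(T[x])\subseteq W_i^\tau .$$
The following observation underlies Theorems 47 and 48 of [10].

**Lemma 4.** *From the data for a target, a finite list of programs, and the number $r$ of correct programs in the list, one can find these $r$ programs in the limit.*

**Proof.** The progress of a correct program tends to infinity, and that of an incorrect program is bounded. Select the $r$ programs of greatest progress, breaking ties by position. ∎

In particular, $(k+1)\text{-}\mathbf{Min}_\psi\subseteq k\text{-}\mathbf{Min}_\psi$, and likewise for languages. Finitely many limit procedures can be composed by passing the current guesses of each to the next.

We need a form of the recursion theorem that preserves linear bounds.

**Lemma 5.** *Let $\psi$ be acceptable and $\Theta$ partial recursive. There is a total $p=\varphi_z$ with $\psi_{p(n)}(x)=\Theta(z,n,x)$ for all $n,x$. If $\psi$ is a Kolmogorov numbering, $p$ can be chosen linearly bounded.*

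**Proof.** Put $\theta_{2^z(2n+1)}(x)=\Theta(z,n,x)$, and let $\theta_0$ be empty. Take a translation $t$ of $\theta$ into $\psi$, linearly bounded in the Kolmogorov case. The recursion theorem gives $z$ with $\varphi_z(n)=t(2^z(2n+1))$. ∎

Thus a definition of the programs $p(n)$ may use $p$ itself.

Finally, let $\Phi$ be a $\Pi_2$ condition $(\forall x)(\exists y)R(x,y)$ and let $\eta$ be partial recursive. The program for *$\eta$ under $\Phi$*, on input $x$, searches for witnesses for all $x'\le x$ and then computes $\eta(x)$. It computes $\eta$ if $\Phi$ holds, and has finite domain otherwise.

## 4 Exact Rank and Nearly Minimal Identification

By Lemma 4, a learner that knows the rank of its answer also knows, in the limit, which smaller programs are correct. A self-referential program can contradict this knowledge, so it must be larger than the answer.

**Definition 6.** A *task* is a triple $(i,e,d)$. For functions, it is *valid* if $\psi_i$ is total, $\varphi_d(i)$ converges to some $r\ge1$, and $\mathbf M_e$ converges on $\psi_i$ to the correct program of rank $r$. That program is the *answer* to the task. For languages, we require $W_i$ to be infinite in place of totality, and run $\mathbf M_e$ on $T^i$.

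**Lemma 7.** *Fix an acceptable $\psi$, either version of validity, and a recursive sequence of tasks. There is a recursive $p$ such that, whenever task $n$ is valid, its answer is less than $p(n)$. If $\psi$ is a Kolmogorov numbering, $p$ can be chosen linearly bounded.*

**Proof.** Let task $n$ be $(i,e,d)$. For each $\tau$, try to compute $r=\varphi_d(i)$ and the output $j_\tau$ of $\mathbf M_e$ on $\psi_i[\tau]$, or on $T^i[\tau]$ for languages. Let $S_\tau$ consist of the $r$ programs in $[0,j_\tau]$ of greatest progress, or all of them if there are fewer than $r$. By Lemma 5, let $p(n)$ compute $\psi_i$ under the condition

> for infinitely many $\tau$, the set $S_\tau$ is defined and $p(n)\notin S_\tau$.

Suppose the task is valid, with answer $j$. Then $S_\tau$ is eventually the set $S$ of correct programs in $[0,j]$. A program with finite domain is incorrect for the target, so $p(n)$ is correct if and only if $p(n)\notin S$. This is impossible if $p(n)\le j$. ∎

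The function $p$ is total even when some of the rank functions $\varphi_d$ are not. This allows all rank functions to be treated at once.

**Theorem 8.** *For every acceptable $\psi$ there is a recursive $g$ such that*
$$\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{Min}_\psi\ \subseteq\ g\text{-}\mathbf{Mex}_\psi\ \subset\ \mathbf{Mex},$$
$$\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{TxtMin}_\psi\ \subseteq\ g\text{-}\mathbf{TxtMex}_\psi\ \subset\ \mathbf{TxtMex}.$$
*Moreover, if $h(x)>g(x)$ for all but finitely many $x$, then every class in $h\text{-}\mathbf{Min}_\psi$ is finite, and every class in $h\text{-}\mathbf{TxtMin}_\psi$ has only finitely many infinite languages.*

**Proof of Theorem 8.** Apply both versions of Lemma 7 to the sequence whose task $\langle i,e,d\rangle$ is $(i,e,d)$. Choose a strictly increasing recursive $g$ such that $g(x)\ge p(\langle x,e,d\rangle)$ for all $e,d\le x$ and for both resulting functions $p$.

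**Claim 9.** *Suppose $\mathbf M_e$ identifies a class with rank function $h$. For all but finitely many functions, or infinite languages, $X$ in the class, its final program is less than $g(\min_\psi(X))$.*

**Proof.** Let $h=\varphi_d$ and $m=\min_\psi(X)$. The task $(m,e,d)$ is valid. Its answer is less than $g(m)$ whenever $m\ge\max(e,d)$. ∎

A program less than $g(m)$ has rank at most $g(m)$. This proves the last assertion of the theorem.

**Claim 10.** *The two left-hand inclusions hold.*

**Proof.** Make a finite table that maps the final program for each exceptional target in Claim 9 to the minimal program for that target. For functions, it suffices to apply this table to the outputs of $\mathbf M_e$.

For languages, on input $T[\tau]$ compute $j=\mathbf M_e(T[\tau])$. If $j$ is in the table, use the table. Otherwise, output the least $i$ with
$$g(i)<j\quad\text{and}\quad W_i^\tau=\mathrm{content}(T[\tau]),$$
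or output $j$ if there is none. The search is finite.

Let $L$ be a non-exceptional member of the class, let $m=\min_\psi(L)$, and let $j$ be the limit of $\mathbf M_e$ on $L$. Every incorrect $i$ eventually fails the test permanently. If $j\le g(m)$, no correct $i$ has $g(i)<j$, so the new machine converges to $j$. If $j>g(m)$, then $L$ is finite by Claim 9. In that case $m$ eventually passes the test permanently, and the machine converges to $m$. ∎

The remaining claim adapts the cancellation method used to separate **Mex** from unrestricted identification [11, 3].

**Claim 11.** *$g\text{-}\mathbf{Mex}_\psi\ne\mathbf{Mex}$ and $g\text{-}\mathbf{TxtMex}_\psi\ne\mathbf{TxtMex}$.*

**Proof.** By Lemma 5, take a recursive $p$ such that, for $n=\langle e,z\rangle$, the function $\psi_{p(n)}$ is the union of the sequences $\sigma$ built below. Put $b=g(p(n))$.

> **begin** {Construction for $n$}
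>
> Start with $\sigma=(n)$ and with no program cancelled. At step $\tau=0,1,\ldots$, let $x=|\sigma|$.
>
> 1. If some uncancelled $j\le b$ halts on $x$ within $\tau$ steps, cancel the least such $j$ and append $\psi_j(x)+1$ to $\sigma$.
> 2. Otherwise, if $\mathbf M_e(\sigma0^\tau)>b$, append $0$ to $\sigma$.
>
> **end**

There are at most $b+1$ cancellations. Once they have ceased, $\sigma0^\infty$ is a fixed recursive function $f_n$. Suppose $\mathbf M_e$ converges on $f_n$ to $j$.

*Case 1: $j>b$.* Then $\sigma$ grows forever, so $p(n)$ is correct for $f_n$. Hence $j>g(\min_\psi(f_n))$.

*Case 2: $j\le b$.* Then $\sigma$ has a final length $x$. Either $j$ was cancelled or $\psi_j(x)$ diverges, so $j$ is incorrect.

Thus $\mathbf M_e$ does not $g\text{-}\mathbf{Mex}_\psi$-identify $f_n$. The $e+1$ functions $f_{\langle e,z\rangle}$ with $z\le e$ are distinct, so one has minimal program at least $e$. Choose one for each $e$. The resulting class $\mathcal C$ is not in $g\text{-}\mathbf{Mex}_\psi$.

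Let $q(n,v)$ be a program, obtained effectively, that runs the construction until exactly $v$ cancellations have occurred and then computes $\sigma0^\infty$. A machine identifies $\mathcal C$ by outputting $q(f(0),v)$, where $v$ counts the nonzero values seen at positive arguments. On the function chosen for $e$, its limit is at most
$$G(e)=\max\{q(\langle e',z\rangle,v)\mid z\le e'\le e,\ v\le g(p(\langle e',z\rangle))+1\}.$$
Since $G$ is recursive and non-decreasing, $\mathcal C\in G\text{-}\mathbf{Mex}_\psi$.

For languages, replace each function by its graph. Let $p(n)$ and $q(n,v)$ enumerate the corresponding graphs, and feed graphs to $\mathbf M_e$ in order of argument. Replace the computation of $\psi_j(x)$ by a search for the first $y$ with $\langle x,y\rangle\in W_j$. Both cases go through unchanged, and $n$ and $v$ can be found in the limit from any text. ∎

The theorem follows from Claims 9–11. ∎

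Theorem 49 of [10] separates rank $h+1$ from rank $h$ for all $h$ in a given r.e. sequence. By Theorem 8, no acceptable system does so for all recursive $h$.

For non-decreasing $h$, Theorem 47 of [10] gives $h\text{-}\mathbf{Min}_\psi\subseteq\mathbf{Min}_\psi$. The next result shows that monotonicity cannot be dropped there. It also shows that $g$ in Theorem 8 cannot in general be the identity.

**Theorem 12.** *For every acceptable $\psi'$ there are an acceptable $\psi$ and $h\in\mathcal R^+$ such that $\mathbf{Min}_{\psi'}\subseteq h\text{-}\mathbf{Min}_\psi$, while $\mathbf{Min}_\psi$ contains only finite classes.*

Recall that $\mathbf{Min}_{\psi'}$ contains an infinite class for suitable $\psi'$ [10, Proposition 10].

**Proof of Theorem 12.** Divide $N$ into consecutive blocks $b(n,0)<\cdots<b(n,n)$, and put $h(b(n,a))=n+1-a$. Set $\psi_{b(n,n)}=\psi'_n$, so that $\psi$ is acceptable.

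Whenever $\psi'_n[\tau]$ is defined, let $a_\tau$ be the least $a\le n$ such that $b(n,a)$ differs from $\mathbf M_e(\psi'_n[\tau])$ for all $e<n$. For $a<n$, let $b(n,a)$ compute $\psi'_n$ under the condition that $a_\tau$ is defined and at most $a$ for infinitely many $\tau$.

Let $f$ be recursive, $n=\min_{\psi'}(f)$ and $a^*=\liminf_\tau a_\tau$. No earlier block contains a correct program, and those in block $n$ are $b(n,a^*),\ldots,b(n,n)$. The program of rank $h(\min_\psi(f))$ is therefore $b(n,n)$, which is computable from $n$. This proves the inclusion.

Since $a_\tau=a^*$ infinitely often, no $\mathbf M_e$ with $e<n$ converges on $f$ to $b(n,a^*)$. Each machine thus minimally identifies only finitely many functions. ∎

## 5 Limitations in Kolmogorov Numberings

The collapse of the constant ranks in [12] and in [10, Theorems 58 and 60] is impossible in a Kolmogorov numbering. The proof combines Lemma 7 with a counting argument of the kind used in [5, 9].

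**Theorem 13.** *For every Kolmogorov numbering $\psi$ there is $c\in N^+$ such that, for all $k\in N^+$,*
$$(ck)\text{-}\mathbf{Min}_\psi\subset k\text{-}\mathbf{Min}_\psi\quad\text{and}\quad(ck)\text{-}\mathbf{TxtMin}_\psi\subset k\text{-}\mathbf{TxtMin}_\psi .$$

**Proof of Theorem 13.** We treat the two cases together; the larger of the two constants obtained serves for both. Let $X_x$ be the constant function with value $x$, or the language $\{\langle x,y\rangle\mid y\in N\}$. Call $i$ a *candidate* for $x$ if $\psi_i(0)=x$, or, for languages, if the first element enumerated in $W_i$ lies in $X_x$. This relation is r.e. Every program correct for $X_x$ is a candidate for $x$, and no program is a candidate for two numbers.

Let $\mathcal C_{k,a}$ consist of those $X_x$ whose program of rank $k$ is the $a$-th smallest candidate for $x$. That candidate can be found in the limit, so $\mathcal C_{k,a}$ is identifiable with rank $k$.

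List effectively all tuples $(k,K,e_1,\ldots,e_A)$ with $k,K,A\ge1$. Write $k_z,K_z,A_z$ for the parameters of tuple $z$, and put
$$n_z=1+\sum_{z'<z}(k_{z'}+A_{z'})\,n_{z'}.$$
We form two sequences, each a concatenation of blocks indexed by $z$.

Block $z$ of the first sequence contains $k_z$ copies of each target $X_x$ with $x<n_z$. Its positions are less than $2k_zn_z$. By Lemma 5 there is a linearly bounded $p$ with the following property. If $p$ is injective on the block containing position $u$, then $p(u)$ is correct for the target at that position; otherwise $p(u)$ is correct for $X_u$. The second alternative would make one program correct for two targets, so it never occurs. Hence there is an integer $c_1$, independent of $z$, such that

$$\text{each }X_x\text{ with }x<n_z\text{ has at least }k_z\text{ correct programs below }c_1k_zn_z.\tag{1}$$

Block $z$ of the second sequence contains a task $(i_x,e_a,d)$ for each $x<n_z$ and $1\le a\le A_z$. Here $i_x$ is an effectively chosen program for $X_x$, the index $e_a$ comes from tuple $z$, and $\varphi_d$ is constantly $K_z$. The positions of this block are less than $2A_zn_z$. By Lemma 7 there is an integer $c_2$, independent of $z$, such that

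$$\text{each valid task in block }z\text{ has its answer below }c_2A_zn_z.\tag{2}$$

Put $c=4c_1c_2+1$. Given $k$, let $K=ck$ and $A=2c_1k$. Suppose that, for each $1\le a\le A$, some $\mathbf M_{e_a}$ identifies $\mathcal C_{k,a}$ with rank $K$. Let $n=n_z$ for the tuple $(k,K,e_1,\ldots,e_A)$.

At least $n/2$ of the numbers $x<n$ have at most $A$ candidates below $c_1kn$. By (1), each of these $X_x$ belongs to some $\mathcal C_{k,a}$ with $a\le A$. The corresponding task is valid, so by (2) it has at least $K$ correct programs below $c_2An$. Different targets have disjoint sets of correct programs, whence $Kn/2\le c_2An$. This says $K\le4c_1c_2k$, a contradiction. ∎

We next show that unbounded ranks cannot be learned for functions. The following lemma adapts Chaitin's argument [2] that an object with many short descriptions has a still shorter one.

**Lemma 14.** *Every Kolmogorov numbering $\psi$ has a constant $c$ with the following property. If $s\ge1$ and a total function $f$ has at least $4^s$ programs below $2^n$, then $\min_\psi(f)\le c\,2^{n-s}$.*

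**Proof.** For $n\ge2s$, consider the finite sequences extended by at least $4^s$ of the programs below $2^n$. They form a tree, r.e. uniformly in $n$ and $s$, whose antichains have at most $2^{n-2s}$ elements.

Enumerate the tree, parents before children, and maintain one new program for each current leaf. The root starts the first program. A node whose parent is a leaf inherits the parent's program, which outputs one more value. Any other node starts a fresh program that outputs the node. At most $2^{n-2s}$ programs are started. Every node is extended by one of these finitely many programs, so every infinite path is computed by one of them.

Give the $i$-th program, for $0\le i<2^{n-2s}$, the index $2^{n-s}+2^{n-2s}+i$. This index is less than $2^{n-s+1}$ and determines $n,s,i$. Translate the resulting numbering into $\psi$ with a linear bound. ∎

**Theorem 15.** *Let $\psi$ be a Kolmogorov numbering, $h\in\mathcal R^+$ and $\mathcal C\in h\text{-}\mathbf{Min}_\psi$. Then $h(\min_\psi(f))$ is bounded over $f\in\mathcal C$.*

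**Proof of Theorem 15.** Let $\mathbf M_e$ identify $\mathcal C$ and let $h=\varphi_d$. Apply Lemma 7 to the tasks $(m,e,d)$, $m\in N$. There is an integer $c'$ such that each $f\in\mathcal C$ with minimal program $m$ has at least $h(m)$ programs below $c'(m+1)$. If $h(m)\ge4^s$ with $s\ge1$, Lemma 14 gives $m\le2cc'(m+1)2^{-s}$. For $m\ge1$ this implies $2^s\le4cc'$. ∎

**Corollary 16.** *Let $\psi$ be a Kolmogorov numbering and let $h\in\mathcal R^+$ be non-decreasing. Then $h\text{-}\mathbf{Min}_\psi$ contains an infinite class if and only if $h$ is bounded.*

**Proof.** If $h$ is unbounded, apply Theorem 15. Otherwise $h$ is eventually equal to a constant $k$. A class witnessing the separation in Theorem 13 must be infinite. Delete from it the finitely many $f$ with $h(\min_\psi(f))\ne k$. ∎

## 6 The Possible Rank Hierarchies

This section concerns functions only. Theorem 13 says that $\mathrm{Sep}(\psi)$ has bounded ratios for every Kolmogorov numbering $\psi$. Among recursive sets, this is the only constraint.

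**Theorem 17.** *Let $J\subseteq N^+$ be recursive.*

*(a) There is an acceptable $\psi$ with $\mathrm{Sep}(\psi)=J$.*

*(b) There is a Kolmogorov numbering $\psi$ with $\mathrm{Sep}(\psi)=J$ if and only if $J$ has bounded ratios.*

For $k\notin J$, we want the first $k$ correct programs to reveal the next one. The difficulty is that we must include all the programs of $\varphi$, while adding on average only a constant number of programs for each. Two lemmas deal with this. We say that a partial function *contradicts* $f$ if it converges somewhere to a value different from that of $f$.

**Lemma 18.** *From programs $\theta_1,\ldots,\theta_Q$ one can effectively obtain programs $\eta_1,\ldots,\eta_Q$ such that, for every total $f$:*

*(a) the two lists have equally many entries computing $f$;*

*(b) if $\eta_i$ computes $f$ and $i'<i$, then $\eta_{i'}$ either computes $f$ or contradicts $f$.*

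**Proof.** For each finite sequence $\sigma$, effectively list values $y(\sigma,1),y(\sigma,2),\ldots$. The list has one entry $\theta_i(|\sigma|)$ for each $i$ such that $\theta_i$ extends $\sigma$ and halts on $|\sigma|$.

Program $\eta_i$ starts at the empty sequence, holding ticket $i$. At $\sigma$ with ticket $t$, it waits for $y=y(\sigma,t)$ and defines its value at $|\sigma|$ to be $y$. It then moves to $\sigma y$ with ticket $\mathrm{card}\{t'\le t\mid y(\sigma,t')=y\}$.

Let $n(\sigma)$ be the number of $\theta_i$ that extend $\sigma$. By induction on $|\sigma|$, exactly $n(\sigma)$ of the $\eta_i$ reach $\sigma$, and they hold tickets $1,\ldots,n(\sigma)$ in the order of their subscripts. Taking a sufficiently long initial segment of $f$ gives (a).

For (b), if $\eta_{i'}$ reaches $f[x]$, it holds a smaller ticket there than $\eta_i$, so it also moves on. It therefore follows $f$ forever or contradicts it. ∎

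The next lemma supplies a list $V$ to be placed between old programs $O$ and new programs $U$. The presence of a further correct program in $U$ is signalled inside $V$, at a rank of our choosing. Ordering the programs by progress plays a role like that of the latest appearance record of Gurevich and Harrington [8].

**Lemma 19.** *Let $H\subseteq N^+$ be recursive and meet $[y,Dy]$ for every $y\ge1$. From $D$, a decision procedure for $H$, and lists $O,U$ containing $Q\ge1$ programs in total, one can effectively construct a list $V$ of $8DQ$ programs with the following properties. Write $Z$ for the concatenation $O,V,U$, and let $f$ be any recursive function.*

*(a) If $O$ has an entry correct for $f$, then so does $V$.*

*(b) Let $k\in N^+-H$. Suppose $Z$ has at least $k$ correct entries, and the first $k$ include all correct entries of $O$. From $f$ and the positions of these $k$ entries one can find, in the limit, the position of the next correct entry or the fact that there is none. The procedure is uniform in the data of the construction.*

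**Proof.** Entries of lists are distinguished by position. Put $\Lambda=8D$. For $u\ge1$, let $k_u$ be the least element of $H$ that is at least $3u$. Thus $3u\le k_u\le3Du$.

*Step 1: sets associated with an ordering.* Given any ordering of the $Q$ entries of $O$ and $U$, let $T_u$ be the set of its first $u$ entries and let $v_u=\mathrm{card}(T_u\cap O)$. Define $E_Q\supseteq\cdots\supseteq E_1$ as follows. Put $E_Q=[1,\Lambda Q]$. For $1\le u<Q$, obtain $E_u$ from $E_{u+1}\cap[1,\Lambda u]$ by deleting its $(k_u-v_u+1)$-th smallest element. Call that element the *signal* of $u$.

We check by downward induction that the signal exists. The signal of any $u'$ exceeds $2u'$, because $k_{u'}\ge3u'$ and $v_{u'}\le u'$. Hence fewer than $\Lambda u/2$ previously chosen signals lie in $[1,\Lambda u]$. No other element of that interval is missing from $E_{u+1}$. So $E_{u+1}\cap[1,\Lambda u]$ has more than $4Du$ elements, and $4Du\ge k_u-v_u+1$. This also shows that every $E_u$ is nonempty.

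*Step 2: ordering by progress.* Given $f[\tau]$, order the $Q$ entries by decreasing progress at time $\tau$, breaking ties by position. Write $T_u(\tau)$ and $E_u(\tau)$ for the resulting sets.

Suppose exactly $w\ge1$ of these entries are correct for $f$. The progress of every other entry is eventually constant. So, for large $\tau$, the set $T_w(\tau)$ consists of the correct entries, and each $T_u(\tau)$ with $u\ge w$ is constant. Since $E_w$ depends only on these sets, $E_w(\tau)$ is eventually a fixed nonempty set $E\subseteq[1,\Lambda w]$.

*Step 3: the list $V$.* Apply Lemma 18 to the entries of $O$ and $U$. The entries of $V$ are the pairs $(i,a)$ with $1\le i\le Q$ and $1\le a\le\Lambda$, in lexicographic order.

Call $i$ *alive* at time $\tau$ if $\eta_i$ does not contradict $f[\tau]$ within $\tau$ steps. The *label* of $(i,a)$ at that time is
$$\Lambda\cdot\mathrm{card}\{i'<i\mid i'\text{ is alive}\}+a.$$
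The set of alive indices stabilizes, and hence so do the labels. By Lemma 18, the indices with $\eta_i=f$ are eventually the first $w$ alive ones. Their pairs then carry the labels $1,\ldots,\Lambda w$ in order.

Let $(i,a)$ compute $\eta_i$ under the following $\Pi_2$ condition, in which everything at time $\tau$ is calculated from the data $\eta_i[\tau]$:

> for every $x$ there are $\tau\ge x$ and $u\in[1,Q]$ such that $\eta_i[\tau]$ is defined, every entry of $T_u(\tau)$ has progress at least $x$, and the label of $(i,a)$ lies in $E_u(\tau)$.

Then $(i,a)$ computes $f$ exactly when $\eta_i=f$ and its final label is in $E$. Indeed, suppose $\eta_i=f$. If the final label is in $E$, then $u=w$ witnesses the condition. Conversely, for large $x$ every witness has $u\le w$, and so $E_u(\tau)\subseteq E_w(\tau)=E$. Since $E$ is nonempty, (a) follows.

*Step 4: finding the next entry.* Under the hypothesis of (b), Step 3 shows that $w\ge1$. Let $Z_u(\tau)$ consist of $T_u(\tau)$ and the pairs $(i,a)$ with $i$ alive and label in $E_u(\tau)$. Order it as in $Z$.

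At time $\tau$, find the least $u$ such that $Z_u(\tau)$ contains the $k$ given entries. Output the first entry of $Z_u(\tau)$ that follows all of them. Output "none" if there is no such $u$ or no such entry.

Fix a large $\tau$ and omit it from the notation. We have $Z_1\subseteq\cdots\subseteq Z_w$, and $Z_w$ is the set of all correct entries. The chosen $u$ is therefore at most $w$, and the given entries are the first $k$ entries of each of $Z_u,\ldots,Z_w$. If $u=w$, the output is right.

Otherwise consider any $t$ with $u\le t<w$. The set $Z_t$ already contains all correct entries of $O$, so the entry in $T_{t+1}-T_t$ belongs to $U$. Thus $Z_{t+1}-Z_t$ consists of

- the pair labelled by the signal of $t$,
- some pairs with labels above $\Lambda t$, and
- one entry of $U$.

The signal comes first among these. Its number of predecessors in $Z_{t+1}$ is
$$v_t+(k_t-v_t)=k_t.$$
The two sets share their first $k$ entries, so $k_t\ge k$. Since $k_t\in H$ and $k\notin H$, in fact $k_t\ge k+1$. Hence $Z_t$ and $Z_{t+1}$ have the same $(k+1)$-th entry. It follows that $Z_u$ and $Z_w$ do too, which proves (b). ∎

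**Proof of Theorem 17.** Necessity in (b) follows from Theorem 13. One construction gives the rest, with two choices of parameters.

- If $J$ has bounded ratios with constant $D$, put $H_s=J$, $D_s=D$ and $B=10(8D+1)$.
- Otherwise, put $H_s=J\cup\{n\mid n>s\}$, $D_s=s+1$ and $B=2$.

In either case $H_s$ meets every interval $[y,D_sy]$ with $y\ge1$.

A *request* is a tuple $(r,e_0,\ldots,e_{r-1})$ with $r\in J$. Let $f_x$ now denote the constant function with value $x$. We build $\psi$ by appending programs to an initially empty list.

> **begin** {Stage $s$, for $s=0,1,\ldots$}
>
> 1. Let $O$ be the list built so far, and let $U$ be the next $B^s$ programs of $\varphi$. Obtain $V$ from Lemma 19 with $H_s$ and $D_s$. Append $V$ and then $U$. Let $P$ be the resulting length.
>
> 2. Take the least unserved request $(r,e_0,\ldots,e_{r-1})$ that has code at most $s$ and $r\le P$. If there is none, end the stage. Otherwise declare it served, and assign to it the next $\lfloor P/r\rfloor+1$ numbers $x$ not yet assigned.
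>
> 3. For each such $x$, append $2r$ *test programs* $F_1,G_1,\ldots,F_r,G_r$. Let $v(x)$ denote the number of programs below $P$ that compute $f_x$. Each $F_a$ computes $f_x$. Each $G_a$ computes $f_x$ under the following condition: either $v(x)>r-a$, or else $v(x)\ge r-a$ and $\mathbf M_{e_{r-a}}$ does not converge on $f_x$ to the index of $G_a$.
>
> **end** {Stage $s$}

The construction does not calculate $v(x)$. Statements of the form $v(x)\ge t$ are $\Pi_2$, as is failure to converge to a given index, so the condition on $G_a$ is $\Pi_2$. Thus $\psi$ is a numbering. It contains the programs of $\varphi$ at computable positions, so it is acceptable. Every request is eventually served.

The test programs for $x$ behave as follows, where $v=v(x)$.

**(T)** If $v\ge r$, all are correct for $f_x$. If $v<r$, then $G_a$ is incorrect for $a<r-v$ and correct for $a>r-v$. In this case $F_{r-v}$ has rank $r$, and the next program $G_{r-v}$ is correct exactly when $\mathbf M_{e_v}$ does not converge to it on $f_x$.

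**Claim 20.** *If $J$ has bounded ratios, $\psi$ is a Kolmogorov numbering.*

**Proof.** Let $P_s$ be the length before stage $s$. After step 1 the length is $P=(8D+1)(P_s+B^s)$. Step 3 adds at most $2r(P/r+1)\le4P$ programs. Hence $P_{s+1}\le(B/2)(P_s+B^s)$, and induction gives $P_s\le B^s$.

A $\varphi$-program $i$ copied at a stage $s\ge1$ has $i\ge B^{s-1}$. So every $\varphi$-program $i$ has its copy below $B^2(i+1)$. Since $\varphi$ is a Kolmogorov numbering, so is $\psi$. ∎

**Claim 21.** *$J\subseteq\mathrm{Sep}(\psi)$.*

**Proof.** Let $r\in J$. For $v<r$, let $\mathcal C_v$ consist of all $f_x$ such that $x$ is assigned to a request with first component $r$, and $v(x)=v$. A machine can locate the test programs for $x=f(0)$ and output the index of $F_{r-v}$. By (T), $\mathcal C_v\in r\text{-}\mathbf{Min}_\psi$.

Suppose each $\mathcal C_v$ is identified with rank $r+1$ by a machine $\mathbf M_{e_v}$. More than $P/r$ numbers are assigned to the request $(r,e_0,\ldots,e_{r-1})$, so one of them has $v=v(x)<r$. Then $f_x\in\mathcal C_v$. If $\mathbf M_{e_v}$ converges on $f_x$ to $G_{r-v}$, that program is incorrect. If it does not, that program is correct and has rank $r+1$. In both cases $\mathbf M_{e_v}$ fails. ∎

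**Claim 22.** *$\mathrm{Sep}(\psi)\subseteq J$.*

**Proof.** Let $k\in N^+-J$ and $\mathcal C\in k\text{-}\mathbf{Min}_\psi$. On $f\in\mathcal C$ we obtain in the limit the program $j$ of rank $k$ and, by Lemma 4, the first $k$ correct programs. Let $s$ be the stage that appended $j$. The finitely many possibilities for $j$ with $s<k$ are handled by a table. So assume $s\ge k$, whence $k\notin H_s\cup H_{s+1}$. We look for the next correct program in three places.

First, if $j$ was appended in step 1, apply Lemma 19(b) to that step. Its hypothesis holds because all of $O$ precedes $j$. If it finds a program, we are done.

Second, suppose it reports none, or $j$ is a test program. Then our $k$ programs include all correct programs appended up to the end of step 1 of stage $s$. We can decide in the limit whether $f=f_x$ for some $x$ assigned at this stage. If not, no test program of the stage is correct. If so, we know $v=v(x)$. Let $r$ be the first component of the request served. By (T) we know which test programs are correct, except for $G_{r-v}$ when $v<r$. That program immediately follows the program of rank $r$, and $r\ne k$ because $r\in J$.

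- If $r<k$, its index is at most $j$.
- If $r>k$, it comes after the program of rank $k+1$.

Its correctness is therefore irrelevant to our search. We either find the next correct program among the test programs, or establish that none of them after $j$ is correct.

Third, if nothing has been found, our $k$ programs are exactly the correct entries of the list $O$ of stage $s+1$. By Lemma 19(a), the list $V$ of that stage has a correct entry, and Lemma 19(b) finds the first one.

This is a finite composition of limit procedures. Hence $\mathcal C\in(k+1)\text{-}\mathbf{Min}_\psi$. ∎

The theorem follows from Claims 20–22. ∎

## 7 Conclusion

Exact rank identification depends on the programming system, but only within definite limits. No acceptable system lets it reach the power of nearly minimal identification. No Kolmogorov numbering lets the hierarchy of constant ranks collapse, or remain constant over arbitrarily large multiplicative intervals. For functions, every recursive pattern of strict levels compatible with this last restriction occurs in some Kolmogorov numbering.

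We have not characterized the nonrecursive sets of strict levels. We have also proved Theorems 15 and 17 only for functions. Their proofs use the fact that two programs which have produced conflicting values can never compute the same function, whereas two grammars that have enumerated different elements may still generate the same language. Theorem 13 shows that bounded ratios remain necessary for languages. We do not know whether they are sufficient.
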